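# Unbounded step sizes in the modified Levenberg-Marquardt method at singular solutions of constant order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan's accelerated modified Levenberg-Marquardt method (Math. Comp. 83 (2014), 1173–1187) searches along the approximate LM step and caps the step size by a constant. We ask what this cap costs when the local error bound fails. We take the LM parameter $\mu_k\|F_k\|^\delta$ with $1/2\le\delta<1$ and consider possibly nonisolated solutions of constant order $p\ge2$. Near such a solution $F$ is $C^{p+1}$, and the reduced residual grows like the $p$th power of the distance to the solution set. With any cap, the error decays exactly like $k^{-1/(2p-2-p\delta)}$ from nearby starting points whose residual is small relative to their error. For $p=2$, the full-step iteration without the cap converges linearly from a whole neighbourhood, and $\delta\ge1/2$ is sharp for a uniform rate. We then give a rule for long steps that uses only $F$ and its Jacobian and does not need to know $p$. From a whole neighbourhood it converges linearly for every $p$, and multi-step superlinearly if the number of stored directions is at least the corank.

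## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and let $X^*$ be the solution set of
$$F(x)=0.\tag{1.1}$$
With $F_k=F(x_k)$, $J_k=J(x_k)$ and Euclidean norms, the Levenberg-Marquardt (LM) step is
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad \lambda_k=\mu_k\|F_k\|^\delta .\tag{1.2}$$
For $\delta\in[1,2]$ it gives quadratic convergence [9, 20] under the local error bound
$$\|F(x)\|\ge c\operatorname{dist}(x,X^*).\tag{1.3}$$

Fan [7] reused the matrix in (1.2) to compute the approximate LM step
$$\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_k),\qquad y_k=x_k+d_k .\tag{1.4}$$
In [8] she added a line search and admitted exponents $\delta<1$. The resulting Algorithm AMLM has the trial step $d_k+\alpha_k\hat d_k$, where
$$\alpha_k=\min\{\tilde\alpha_k,\hat\alpha\},\qquad \tilde\alpha_k=1+\frac{\lambda_k\|\hat d_k\|^2}{\|J_k\hat d_k\|^2}.\tag{1.5}$$
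Here $\tilde\alpha_k$ minimizes $\|F(y_k)+\alpha J_k\hat d_k\|$ and $\hat\alpha>1$ is a constant. She proved the order $\min\{1+2\delta,3\}$ under (1.3). The same proof works for $\alpha_k\equiv1$, so it shows no gain from the line search, and the order it gives drops when $\delta<1$.

The cap $\hat\alpha$ guards against large values of $\tilde\alpha_k$. Such values arise at singular solutions where (1.3) fails. What is lost by discarding them, and how fast can the method be if its step sizes are unbounded?

We answer this for $1/2\le\delta<1$ at solutions of constant order $p$ (Assumption 3.1). This class includes isolated solutions of $C^3$ systems with $\|F(x)\|\ge c\|x-x^*\|^2$, and isolated corank-one solutions of analytic systems. It also includes nonisolated solutions, such as those of overparameterized matrix factorization. Let $\kappa=\dim\ker J(x^*)$ be the corank.

1. With any cap, the error of AMLM is of exact order $k^{-1/(2p-2-p\delta)}$ from nearby starting points whose residual is small relative to their error (Theorem 3.9).
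2. For $p=2$ and fixed $\mu_k$, taking the full step with $\alpha_k=\tilde\alpha_k$ gives linear convergence from a whole neighbourhood. For $\delta<1/2$ no uniform linear rate holds in general (Theorem 3.10).
3. A long step built from $\nu$ stored directions $\hat d_i$ gives linear convergence from a whole neighbourhood, for every $p$ and every $\nu\ge1$. If $\nu\ge\kappa$, the limit $x^\infty$ satisfies
$$\|x_{k+N}-x^\infty\|\le C\|x_k-x^\infty\|^{3/2},\qquad N=O(\kappa\log p)$$
(Theorem 3.11). For $\nu=1$ the long step is simply another choice of $\alpha_k$.

At singular solutions, Newton's method is classically analysed on starlike domains under regularity conditions on higher derivatives [11]. Under 2-regularity, linear convergence on such domains is known for the LM method [12] and for its Anderson acceleration [3]. The superlinear LM theory under Hölder error bounds needs an exponent above $1/2$ [1], whereas ours is $1/p$.

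Closest in form to our method is Kelley's scheme [14], which lengthens a second step taken with a frozen Jacobian. Like the tensor methods of [10, 17], it is superlinear for a class of singular solutions satisfying additional nondegeneracy conditions. Deflation [15] uses higher derivatives, and the recent superlinear endgame of [13] treats corank-one roots of polynomial systems. Our hypothesis is a version of the constant order growth condition of Davis, Drusvyatskiy and Jiang [4], who obtain a nearly linear rate for gradient descent. Linear rates for an LM-type method on overparameterized problems are proved in [6]. We know of no published superlinear rate under this hypothesis for a method that evaluates only $F$ and $J$.

Several ingredients are borrowed. The alternation of short and long steps near a ravine comes from [4]. Projection onto several hyperplanes goes back to Polyak [16], and the rank argument that makes it superlinear is due to Charisopoulos and Davis [2], whose theorem for equations assumes (1.3). The quotient $\|\hat d_k\|/\|d_k\|$ is an LM version of Deuflhard's monotonicity test [5]. The logarithmic estimate of $p$ follows Traub [19].

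Section 2 describes the algorithm and its global convergence. Section 3 proves the three rates, and Section 4 gives examples.

## 2. The modified LM algorithm with long steps

### 2.1. The motivation

Take $n=1$ and $F(x)=x^p$. For $\delta<1$,
$$\tilde\alpha_k=1+\mu_kp^{-2}|x_k|^{p\delta-2p+2}$$
is unbounded near the solution, so the cap is active. The uncapped correction is $\tilde\alpha_k\hat d_k=-y_k^p/(px_k^{p-1})$. Hence $x_{k+1}/x_k\ge(1-1/p)^2$ for every $\lambda_k\ge0$ and every $\alpha_k\in[0,\tilde\alpha_k]$. Superlinear convergence therefore needs step sizes beyond $\tilde\alpha_k$, whatever the value of $\delta$.

To find them, let $H_k=(J_kJ_k^T+\lambda_kI)^{-1}$, so that
$$d_k=-J_k^TH_kF_k,\qquad \hat d_k=-J_k^TH_kF(y_k),\qquad F_k+J_kd_k=\lambda_kH_kF_k .\tag{2.1}$$
Define
$$v_k=\frac{\hat d_k}{\|\hat d_k\|},\qquad \tau_k=\frac{F(y_k)^T(F_k+J_kd_k)}{\lambda_k\|\hat d_k\|}.\tag{2.2}$$
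By (2.1), every point $u$ satisfies
$$v_k^T(u-x_k)-p\tau_k=\frac{(H_kF(y_k))^T\big(J_k(x_k-u)-pF_k\big)}{\|\hat d_k\|}.\tag{2.3}$$
If $F$ is homogeneous of degree $p$ about $x^*$, Euler's identity makes the right side vanish at $u=x^*$. The solution then lies on a computable hyperplane orthogonal to $\hat d_k$. For general $F$ we will show that this remains nearly true whenever the second step fails to contract.

### 2.2. The algorithm

We call $x_k$ *stalled* if $\|\hat d_k\|\ge\frac12\|d_k\|$. For a stalled point with $0<\tau_k<1$, let $\omega_k$ be a positive integer nearest to $\log\|F(y_k)\|/\log\tau_k$, and put
$$\ell_k=\omega_k\tau_k,\qquad h_k(u)=v_k^T(u-x_k)-\ell_k .$$
Given a set $I_k\ni k$ of such indices, let $z_k$ minimize
$$\Psi_k(u)=\|u-y_k\|^2+\ell_k^2\sum_{i\in I_k}\frac{h_i(u)^2}{w_{ik}^3},\qquad w_{ik}=\ell_k+\|x_k-x_i\| .\tag{2.4}$$
This requires one linear system of order $|I_k|$. If $I_k=\{k\}$, then
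$$z_k=x_k+d_k+\frac{\ell_k-v_k^Td_k}{(1+\ell_k)\|\hat d_k\|}\,\hat d_k .$$

As in [8], the trial step $s_k=d_k+\alpha_k\hat d_k$ is assessed by the ratio
$$\rho_k=\frac{\|F_k\|^2-\|F(x_k+s_k)\|^2}{\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+\alpha_kJ_k\hat d_k\|^2}.\tag{2.5}$$
We set $\tilde\alpha_k=1$ if $\hat d_k=0$.

**Algorithm 2.1** (Algorithm LSLM).

*Step 1.* Choose $x_1$, $\mu_1>m>0$, $0<q_0\le q_1\le q_2<1$, $\delta\in[\frac12,1)$, $\hat\alpha>1$, $\eta>0$ and an integer $\nu\ge1$. Set $k=j=1$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise compute $d_k$, $y_k$ and $\hat d_k$.

*Step 3 (long step).* If $x_k$ is not stalled or $\tau_k\notin(0,1)$, go to Step 4. Otherwise record $k$, let $I_k$ be the last $\nu$ recorded indices (all of them if there are fewer), and compute $z_k$. If $\|F(z_k)\|\le\eta/j$, set $x_{k+1}=z_k$ and $\mu_{k+1}=\mu_k$, increase $j$ by one, and go to Step 5.

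*Step 4 (short step).* Take $\alpha_k$ from (1.5). Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge q_0$, and $x_{k+1}=x_k$ otherwise. Set
$$\mu_{k+1}=\begin{cases}4\mu_k,&\rho_k<q_1,\\ \mu_k,&q_1\le\rho_k\le q_2,\\ \max\{\mu_k/4,m\},&\rho_k>q_2.\end{cases}$$

*Step 5.* Increase $k$ by one and return to Step 2.

Deleting Step 3 gives Algorithm AMLM. An iteration uses one Jacobian, one factorization of order $n$ and two function values. A third value is needed only when $z_k$ is rejected.

### 2.3. The global convergence

**Theorem 2.2.** *If $F$ and $J$ are Lipschitz continuous on $\mathbb R^n$, then Algorithm LSLM terminates or $\|J_k^TF_k\|\to0$.*

*Proof.* Short steps do not increase $\|F\|$, and the $j$th long step ends with $\|F\|\le\eta/j$. If there are infinitely many long steps, then $F_k\to0$, and the claim follows because $J$ is bounded. Otherwise the iteration eventually coincides with AMLM, for which the assertion is [8, Theorem 2.3]. □

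## 3. Convergence rates at singular solutions

Fix $x^*\in X^*$ with $\mathcal N=\ker J(x^*)$ of dimension $\kappa\ge1$. Let $P_*$ be the orthogonal projector onto the range of $J(x^*)$, and let
$$\mathcal M=\{x:P_*F(x)=0\}$$
be the manifold of the Lyapunov-Schmidt reduction.

**Assumption 3.1** (constant order $p$). *For an integer $p\ge2$, the map $F$ is $C^{p+1}$ near $x^*$, and there are $c_1,c_2>0$ such that*
$$c_1\operatorname{dist}(x,X^*)^p\le\|F(x)\|\le c_2\operatorname{dist}(x,X^*)^p\quad\text{for all }x\in\mathcal M\text{ near }x^*.\tag{3.1}$$

Unless stated otherwise, Assumption 3.1 holds and $1/2\le\delta<1$ throughout this section. We take $\mu\in[m,M]$ for a fixed $M$, which Lemma 3.5 will justify.

The letters $c,C$ denote positive constants that do not depend on the iterates, and $a\asymp b$ means $cb\le a\le Cb$. We write $o(1)$ for a quantity that is uniformly as small as we wish once all points involved lie in a small enough ball about $x^*$.

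For $x\notin X^*$ near $x^*$ we drop the index $k$, and $\bar x$ denotes a nearest point of $X^*$. Let $P=P(x)$ project orthogonally onto the left singular vectors of $J$ that belong to its $n-\kappa$ largest singular values, and let $Q=I-P$. These singular values are separated from the others, so $P(x)$ is Lipschitz continuous [18], with $P(x^*)=P_*$.

The corresponding right singular vectors give an orthogonal splitting $u=u^R+u^S$ with
$$Ju^R=PJu,\qquad Ju^S=QJu,\qquad \|Ju^R\|\asymp\|u^R\| .$$
Finally, put
$$e=\operatorname{dist}(x,X^*),\qquad f=\|F\|,\qquad r=\|PF\|,\qquad g=\|QF\| .$$

### 3.1. Properties of $F$ and $J$

**Lemma 3.2.** *For $x$ near $x^*$ the following hold.*

(a) *$ce^p\le f\le Ce$ and $\|QJ\|\le C(e^{p-1}+f)\le Ce$.*

(b) *Every $\tilde x\in X^*$ near $x^*$ satisfies*
$$\|Q(J(x-\tilde x)-pF)\|\le C\big(e^{p-1}\|x-\tilde x\|^2+f\|x-\tilde x\|\big).$$

(c) *$g\le C(e^p+f^2)$ and $f\le C(r+e^p)$. If $f=o(e^{p-1})$, then $g\asymp e^p$ and $QJ(x-\bar x)=pQF+o(g)$.*

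*Proof.* By the implicit function theorem, $\mathcal M$ is locally parametrized by a $C^{p+1}$ map
$$\gamma(\xi)=x^*+\xi+\psi(\xi),\qquad \xi\in\mathcal N,\quad\psi(\xi)\perp\mathcal N,$$
with $\psi(0)=0$ and $\psi'(0)=0$. Let $G=F\circ\gamma$ and $Z=G^{-1}(0)$, so that $X^*=\gamma(Z)$ locally. Let $\xi$ be the projection of $x-x^*$ onto $\mathcal N$, and let $t=\operatorname{dist}(\xi,Z)$. Then
$$\|x-\gamma(\xi)\|\le Cf,\qquad t\le e\le C(t+f),\qquad \|G(\xi)\|\asymp t^p .\tag{3.2}$$
The first inequality gives $\|G(\xi)\|\le Cf$, and hence $e^p\le Cf$. The bound $f\le Ce$ is Lipschitz continuity.

The upper bound in (3.1) forces all derivatives of $G$ of order below $p$ to vanish on $Z$. Let $\bar\xi\in Z$ be nearest to $\xi$, and put $A=D^pG(\bar\xi)$ and $u=\xi-\bar\xi$. Taylor's formula gives
$$G(\xi)=\frac{A[u^p]}{p!}+O(t^{p+1}),\qquad G'(\xi)=\frac{A[u^{p-1},\cdot\,]}{(p-1)!}+O(t^p).$$
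For $\zeta\in Z$, expanding $D^{p-1}G(\zeta)=0$ about $\bar\xi$ shows that $\|A[\zeta-\bar\xi,\cdot\,]\|\le C\|\zeta-\bar\xi\|^2$. Since $t\le\|\xi-\zeta\|$ and $\|\zeta-\bar\xi\|\le2\|\xi-\zeta\|$, we obtain
$$G'(\xi)(\xi-\zeta)=pG(\xi)+O(t^{p-1}\|\xi-\zeta\|^2).\tag{3.3}$$

Next, $J\gamma'(\xi)=G'(\xi)+O(f)$ has norm $O(e^{p-1}+f)$. Applying the minimax principle on the $\kappa$-dimensional range of $\gamma'(\xi)$ bounds the singular value $\|QJ\|$ and completes (a). Expanding $F(\gamma(\xi))$ about $x$ now gives
$$QG(\xi)=QF+O(e^{p-1}f+f^2).\tag{3.4}$$

For (b), write $\tilde x=\gamma(\zeta)$. Then
$$x-\tilde x=\gamma'(\xi)(\xi-\zeta)+O(\|x-\tilde x\|^2+f).$$
Multiply by $QJ$ and use (a), (3.3), (3.4) and $e\le\|x-\tilde x\|$.

The first bound in (c) follows from (3.4) and $e^{p-1}f\le e^p+f^2$. The second then follows from $f\le r+g$. If $f=o(e^{p-1})$, then $t\asymp e$ and the error in (3.4) is $o(e^p)$. Moreover $\|QG\|\asymp\|G\|$, because $P_*G=0$. Thus $g\asymp e^p$, and (b) with $\tilde x=\bar x$ gives the last claim. □

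### 3.2. Properties of $d_k$ and $\hat d_k$

Since $\delta<1$ and $e^{2p-2}\le e^p\le Cf$, we have $f=o(\lambda)$ and $\|QJ\|^2=o(\lambda)$. The matrix $H$ commutes with $P$ and $Q$, and for every $u$,
$$\|HPu\|\asymp\|Pu\|,\qquad \lambda HQu=Qu+o(\|Qu\|),\qquad \|J^TH\|\le\frac1{2\sqrt\lambda}.\tag{3.5}$$
Hence (2.1) gives
$$\|d^R\|\asymp r,\qquad \|d^S\|\le\frac{\|QJ\|\,g}{\lambda}=o(e),\qquad \|d\|^2\le\frac{f^2}{4\lambda}=o(f).\tag{3.6}$$

Also $F(y)=\lambda HF+O(\|d\|^2)$, so
$$\hat d=\lambda(J^TJ+\lambda I)^{-1}d+O(\|d\|^2/\sqrt\lambda).$$
As $\|d\|/\sqrt\lambda\le f/(2\lambda)=o(1)$, it follows that
$$\|\hat d^R\|\asymp\|PF(y)\|\le C(\lambda r+\|d\|^2),\qquad \hat d=d^S+o(\|d\|).\tag{3.7}$$

If $f=o(e^{p-1})$, then Lemma 3.2(c) and $d^S=-J^THQF$ yield
$$-(d^S)^T(x-\bar x)=(p+o(1))\frac{g^2}{\lambda},\qquad \|d^S\|\asymp\frac{e^{2p-1}}\lambda .\tag{3.8}$$
The lower bound on $\|d^S\|$ comes from the first relation, and the upper bound from (3.6).

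**Lemma 3.3.** (a) *If $x$ is not stalled, then $\|d\|\le Cr$ and $e^{2p-1}\le Cr$.*

(b) *If $x$ is stalled, then*
$$f=o(e^{p-1/2}),\qquad \lambda\le Ce,\qquad \|d\|\asymp\|\hat d\|\asymp\|d^S\|\asymp e^{2p-1}/\lambda=o(e).\tag{3.9}$$
*Moreover $g\asymp e^p$, $\|d\|^2=o(g)$, and*
$$F+Jd=QF+o(g),\qquad F(y)=QF+o(g),\qquad \|J\hat d\|\le Ce\|\hat d\|.\tag{3.10}$$

*Proof.* (a) By (3.7), $\|d^S\|\le\frac23\|d\|$. So $\|d\|\le3\|d^R\|\le Cr$. The second claim is clear if $r\ge e^p$. Otherwise $f\le Ce^p$ by Lemma 3.2(c), and (3.8) gives $e^{2p-1}\le C\|d^S\|\le Cr$.

(b) Now (3.7) gives $\|d^S\|\ge\frac13\|d\|$. If $r\le g$, then $f\le Ce^p$ by Lemma 3.2(c), and $\lambda\le Ce^{p\delta}\le Ce$.

If $r>g$, then $f\le2r\le C\|d^S\|$. By (3.6) and Lemma 3.2,
$$\lambda f\le C(e^{p-1}+f)(e^p+f^2)\le C(e^{2p-1}+f^2).$$
Since $f=o(\lambda)$, this gives $\lambda f\le Ce^{2p-1}$. Hence $f^2=o(e^{2p-1})$, and $\lambda\le Ce^{p-1}\le Ce$ because $f\ge ce^p$.

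In both cases (3.8) applies, which proves (3.9) and $g\asymp e^p$. Furthermore,
$$\|P(F+Jd)\|\le C\lambda r\le C\lambda\|d^S\|=o(g),\qquad \|d\|^2\le9\|d^S\|^2\le\frac{9g^2}{4\lambda}=o(g).$$
With (3.5), these give the first two relations in (3.10). Finally,
$$\|J\hat d\|\le C\|\hat d^R\|+\|QJ\|\|\hat d\|\le C(\lambda+\|d\|+e)\|d\|\le Ce\|\hat d\| .\qquad\square$$

A point with $d=0$ would be stalled, contrary to (3.9). Near $x^*$ the algorithms can therefore stop only at a solution.

**Lemma 3.4.** *If $x$ is stalled, then $0<\tau<1$, $\omega=p$ and $\ell\asymp e$. For every $\tilde x\in X^*$ near $x^*$,*
$$h(\tilde x)=o(\|x-\tilde x\|^{3/2}).$$

*Proof.* Lemma 3.3(b) gives $\tau\asymp g^2/e^{2p-1}\asymp e$ and $\|F(y)\|\asymp e^p$. Thus $\log\|F(y)\|/\log\tau=p+o(1)$, and $\omega=p$.

The vector $a=HF(y)$ satisfies
$$\|Pa\|\le C\|\hat d\|,\qquad \|Qa\|\le Ce^p/\lambda\le Ce^{1-p}\|\hat d\| .$$
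Apply (2.3). For the $P$-component use $J(x-\tilde x)=F+O(\|x-\tilde x\|^2)$, and for the $Q$-component use Lemma 3.2(b). This gives
$$|h(\tilde x)|\le C\big(f+\|x-\tilde x\|^2+fe^{1-p}\|x-\tilde x\|\big).$$
The claim follows from $f=o(e^{p-1/2})$ and $e\le\|x-\tilde x\|$. □

### 3.3. Boundedness of the LM parameter

From here to Theorem 3.9, we use only two properties of the short step size:
$$0\le\alpha\le\hat\alpha,\qquad \|F(y)+\alpha J\hat d\|\le\|F(y)\|.\tag{3.11}$$
They hold for (1.5), and also for $\alpha=0$ and $\alpha=1$.

**Lemma 3.5.** *Near $x^*$, and uniformly for all $\mu\ge m$, we have $|\rho-1|\le Cf^{1-\delta}$ whenever $d\ne0$. Hence every short step near $x^*$ is accepted, and $\mu$ does not increase.*

*Proof.* The bounds $\|d\|^2\le f^2/(4\lambda)\le Cf$ and $\|\hat d\|\le\|d\|+C\|d\|^2/\sqrt\lambda\le C\|d\|$ need no upper bound on $\mu$. By (3.11), the denominator of (2.5) is at least $\lambda\|d\|^2$. The numerator minus the denominator equals
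$$\big(\|F+Jd\|^2-\|F(y)\|^2\big)+\big(\|F(y)+\alpha J\hat d\|^2-\|F(x+s)\|^2\big).$$
In each bracket the two vectors have norm $O(f)$ and differ by $O(\|d\|^2)$. Thus $|\rho-1|\le Cf/\lambda\le Cf^{1-\delta}$. □

We may therefore take $M=\mu_1$ as long as the iterates stay near $x^*$. If $x_k\to x^*$, we may take $M=\sup_k\mu_k<\infty$.

### 3.4. Properties of the short and long steps

A superscript $+$ refers to the next iterate.

**Lemma 3.6.** *Let $x^+=x+s$ be a short step.*

(a) *If $x$ is not stalled, then $\|s\|\le C_1r$ for a constant $C_1$, and $r^+\le r^{6/5}$.*

(b) *If $x$ is stalled, then $\|s\|\le C\|d\|$, $\;e-e^+\asymp\|d\|$, $\;r^+=o(\|d\|)$ and $f^+\le Ce^p$.*

*Proof.* In both cases $\|s\|\le C\|d\|$ and
$$F(x^+)=F(y)+\alpha J\hat d+O(\|d\|^2).$$
In particular $f^+\le Cf\le C\lambda$. By (3.7) and the Lipschitz continuity of $P$,
$$r^+\le\|PF(x^+)\|+C\|s\|f^+\le C(\lambda+\|d\|)\|d\|.\tag{3.12}$$

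(a) Lemma 3.3(a) gives $\|d\|\le Cr\le C\lambda$ and $f\le C(r+e^p)\le Cr^{1/2}$. So $\lambda\le Cr^{1/4}$, and $r^+\le Cr^{5/4}\le r^{6/5}$.

(b) The bounds on $r^+$ and $f^+$ follow from (3.12) and Lemma 3.3(b). By (3.7),
$$s=d^R+(1+\alpha)d^S+o(\|d\|).$$
Also $\|(x-\bar x)^R\|\le C\|J(x-\bar x)\|\le C(f+e^2)=o(e)$. Hence (3.8) gives $s^T(x-\bar x)\le-c\|d\|e$. Since $\|s\|=o(e)$, we get $\|x^+-\bar x\|\le e-c\|d\|$. The reverse bound $e-e^+\le\|s\|$ is trivial. □

**Lemma 3.7.** *Suppose that all $x_i$ with $i\in I_k$ are near $x^*$. There is a constant $\theta_1<1$ such that*
$$\|z_k-x_k\|\le Ce_k,\qquad \operatorname{dist}(z_k,X^*)\le\theta_1e_k,\qquad \|F(z_k)\|\le Ce_k^{3/2},$$
*and $|h_i(z_k)|\le Cw_{ik}^{3/2}$ for all $i\in I_k$.*

*Proof.* Since $\ell_k\asymp e_k$, we have $e_i\le\|x_i-\bar x_k\|\le Cw_{ik}$. Lemma 3.4 then gives $h_i(\bar x_k)=o(w_{ik}^{3/2})$. Also $\|y_k-x_k\|=o(e_k)$. The Hessian of the quadratic $\Psi_k$ is at least $2I$, so
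$$\Psi_k(z_k)+\|z_k-\bar x_k\|^2\le\Psi_k(\bar x_k)=(1+o(1))e_k^2 .\tag{3.13}$$
This bounds $\|z_k-x_k\|$ and $h_i(z_k)$ as claimed.

For $i=k$ we obtain $v_k^T(z_k-x_k)\ge\ell_k-C\ell_k^{3/2}$. Hence $\Psi_k(z_k)\ge\|z_k-y_k\|^2\ge ce_k^2$, and (3.13) gives $\|z_k-\bar x_k\|\le\theta_1e_k$.

The optimality condition for (2.4) is
$$z_k-y_k=-\ell_k^2\sum_{i\in I_k}h_i(z_k)\,w_{ik}^{-3}\,v_i .$$
By (3.10), $\|J_kv_i\|\le Ce_i+C\|x_k-x_i\|\le Cw_{ik}$. Therefore
$$\|J_k(z_k-y_k)\|\le C\ell_k^2\sum_{i\in I_k}w_{ik}^{-1/2}\le Ce_k^{3/2}.$$
Finally, $F(z_k)=F(y_k)+J_k(z_k-y_k)+O(e_k^2)$ and $\|F(y_k)\|\le Ce_k^p$. □

We treat two situations together:

- **(I)** $x_1$ is sufficiently close to $x^*$, and estimates are claimed for all $k\ge1$.
- **(II)** $x_k\to x^*$, and estimates are claimed for all sufficiently large $k$.

**Lemma 3.8.** *Let an infinite sequence be generated by LSLM or AMLM in situation (I) or (II). Then $V_k=e_k+4C_1r_k$ is nonincreasing, $V_k\asymp e_k$, and $V_{k+1}\le\theta V_k$ at long steps for a constant $\theta<1$. The sequence stays near $x^*$ and converges to some $x^\infty\in X^*$, with*
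$$\|x_k-x^\infty\|\asymp e_k,\qquad e_i\le Ce_k\quad(i\ge k).\tag{3.14}$$

*Proof.* Clearly $V_k\asymp e_k$. At a short step from a point that is not stalled, Lemma 3.6(a) gives $V_k-V_{k+1}\ge C_1r_k$. At a short step from a stalled point, Lemma 3.6(b) gives $V_k-V_{k+1}\ge c\|d_k\|$. At a long step, Lemma 3.7 gives $V_{k+1}\le\theta e_k$.

In situation (II), Lemma 3.7 does apply. Either only finitely many indices are recorded, or eventually all $x_i$ with $i\in I_k$ are near $x^*$.

With Lemma 3.3, all three cases yield
$$V_k-V_{k+1}\ge c\big(\|x_{k+1}-x_k\|+e_k^{2p-1}\big).$$
In situation (I), summation and induction give $\|x_k-x_1\|\le Ce_1$, so the iterates never leave the ball where the estimates hold. In both situations the path from $x_k$ onward has length at most $Ce_k$, and $e_k\to0$. This proves (3.14). □

### 3.5. Convergence rates with and without the cap

**Theorem 3.9.** *Let Assumption 3.1 hold and $1/2\le\delta<1$. For every $\hat\alpha$ there is $c_0>0$ with the following property. If $x_1$ is sufficiently close to $x^*$ and*
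$$0<\|F(x_1)\|\le c_0\operatorname{dist}(x_1,X^*),$$
*then Algorithm AMLM satisfies*
$$\operatorname{dist}(x_k,X^*)\asymp k^{-1/(2p-2-p\delta)}\qquad(k\to\infty).$$
*The same holds for $\alpha_k\equiv0$ and for $\alpha_k\equiv1$.*

*Proof.* Suppose that no iterate is stalled. By Lemmas 3.6(a) and 3.8, the path has length at most $Cr_1$ and ends in $X^*$. Then $e_1\le Cf_1$, which is impossible for small $c_0$.

Let $x$ be a stalled iterate. Lemma 3.6(b) gives $e^+=(1+o(1))e$ and $f^+\le Ce^p\le Cf$. So $\lambda^+\le C\lambda$, and (3.8) at $x^+$ gives $\|d^+\|\ge c\|d\|$. Thus $r^+=o(\|d^+\|)$, and $x^+$ is stalled by Lemma 3.3(a).

All later iterates are therefore stalled and satisfy $f_k\asymp e_k^p$. With $b=2p-2-p\delta>0$,
$$e_k-e_{k+1}\asymp\|d_k\|\asymp e_k^{1+b}.$$
Hence $e_{k+1}^{-b}-e_k^{-b}\asymp1$, and summation proves the claim. □

Unless $\mathcal M=X^*$ near $x^*$, such starting points exist arbitrarily close to $x^*$. They include all points of $\mathcal M\setminus X^*$ close enough to $x^*$.

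**Theorem 3.10.** *Let Assumption 3.1 hold with $p=2$, fix $\mu>0$, and consider the iteration*
$$x_{k+1}=x_k+d_k+\tilde\alpha_k\hat d_k,\qquad\lambda_k=\mu\|F_k\|^\delta,$$
*stopped if it reaches $X^*$.*

(a) *If $1/2\le\delta<1$, there is $\theta<1$ such that, for every $x_1$ close enough to $x^*$, the iterates converge to a solution and $e_{k+3}\le\theta e_k$.*

(b) *If $0<\delta<1/2$ and $F(u,t)=(u,t^2)$, then no bound $e_k\le C\theta^ke_1$ with $\theta<1$ holds for all $x_1$ near $0$.*

*Proof.* (a) For $p=2$ we have $g\le Ce^2$, $\|d\|\le Ce$ and $e^2=o(\lambda)$. Consequently
$$\|F(y)\|\le C(\lambda f+e^2)=o(e),\qquad \|\hat d^S\|\le Ce^3/\lambda=o(e).$$
From $PF=J(x-\bar x)^R+O(e^2)$ we get $d^R=-(x-\bar x)^R+o(e)$.

The vector $-\tilde\alpha J\hat d$ is an orthogonal projection of $F(y)$. So $\tilde\alpha\|\hat d^R\|\le C\|F(y)\|=o(e)$. By (1.5), $\tilde\alpha=1+O(\lambda)+\beta$, where
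$$\beta=\lambda\|\hat d^S\|^2/\|J\hat d\|^2$$
(and $\beta=0$ if $\hat d=0$). Therefore
$$x^+-\bar x=(x-\bar x)^S+\beta\hat d^S+o(e).\tag{3.15}$$
Fix a large constant $K$.

*Case 1: $\lambda f\ge Ke^2$.* Then $r\ge f/2$, and
$$\|J\hat d\|\ge\tfrac12\|PF(y)\|\ge c\lambda f-Ce^2\ge ce^2 .$$
Thus $\beta\le Ce^2/\lambda=o(1)$.

*Case 2: $\lambda f<Ke^2$.* Then $f=o(e)$ and $\|d\|=o(e)$, so $g\asymp e^2$ and $QF(y)=QF+o(g)$. As in (3.8),
$$-(\hat d^S)^T(x-\bar x)=(2+o(1))\,g^2/\lambda .\tag{3.16}$$
The normal equations give $\lambda\|\hat d^S\|^2\le\|QF(y)\|\,\|J\hat d^S\|$. Hence $\beta\|\hat d^S\|^2\le(1+o(1))g^2/\lambda$, and
$$\|(x-\bar x)^S+\beta\hat d^S\|^2\le e^2-2\beta g^2/\lambda .\tag{3.17}$$

In both cases we conclude that
$$\|x^+-x\|\le Ce,\qquad e^+\le(1+o(1))e,\qquad f^+\le C(\lambda f+e^2).\tag{3.18}$$

Now suppose that $f\le K'e^2$ for a fixed $K'$. Then Case 2 applies and $\lambda\le Ce$. We have $\|d\|\le Ce^3/\lambda$, and $\|\hat d^S\|\asymp e^3/\lambda$ by (3.16). From (3.7),
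$$\|J\hat d\|\le C\big(\lambda e^2+e^6/\lambda^2+e^4/\lambda\big)\le Ce^4/\lambda .$$
So $\beta\ge c\lambda/e^2$. By (3.15) and (3.17), $e^+\le\theta_0e$ for some $\theta_0=\theta_0(K')<1$.

Consider three consecutive iterations from $x_k$. If one of the first two halves the error, (3.18) proves the contraction. Otherwise (3.18) gives $f_{k+1}\le Ce_k^{1+\delta}$, and then
$$f_{k+2}\le C\big(e_k^{(1+\delta)^2}+e_k^2\big)\le K'e_{k+2}^2,$$
because $(1+\delta)^2>2$. The third iteration then contracts by $\theta_0$. In either event $e_{k+3}\le\theta e_k$. Since the steps are $O(e_k)$, the iterates stay near $x^*$ and converge.

(b) Let $t\downarrow0$ and $|u|\asymp t^{3-2\delta}$. Then $\lambda\asymp t^{2\delta}$ and $t=o(\lambda)$. The first component of $y$ is $\lambda u/(1+\lambda)$, which is of order $t^3$. The two components of $\hat d$ are of orders $t^3$ and $t^3/\lambda$. Hence $\|J\hat d\|\asymp t^3$ and $\tilde\alpha\asymp1/\lambda$. It follows that
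$$|u^+|\asymp t^{3-2\delta},\qquad t-t^+\asymp t^3/\lambda^2=o(t).$$
By induction, for each fixed $k$ the starting points $(t^{3-2\delta},t)$ give $e_k/e_1\to1$ as $t\downarrow0$. □

### 3.6. Convergence order of Algorithm LSLM

**Theorem 3.11.** *Let Assumption 3.1 hold and $1/2\le\delta<1$, and put $L=1+\lceil\log_{6/5}(3p)\rceil$. In situation (I) or (II), Algorithm LSLM either stops at a solution or converges to some $x^\infty\in X^*$. In the latter case:*

(a) *for every $\nu\ge1$, the convergence is R-linear;*

(b) *if $\nu\ge\kappa$, then with $N=(\kappa+1)L$,*
$$\|x_{k+N}-x^\infty\|\le C\|x_k-x^\infty\|^{3/2}.$$

*Proof.* Convergence follows from Lemma 3.8. We first show that the long steps are accepted. Let $j_k$ be the value of the counter $j$ at iteration $k$. By Lemma 3.7, a stalled iterate has $\|F(z_k)\|\le CV_k^{3/2}$.

In situation (I), $V_k\le\theta^{j_k-1}V_1$. So $\|F(z_k)\|\le\eta/j_k$ for all $k$ if $V_1$ is small. In situation (II), $V_k\le C\theta^{j_k}$ and $V_k\to0$. So the same inequality holds for large $k$, whether or not $j_k$ is bounded. Thus every stalled iterate under consideration takes a long step.

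If none of $x_k,\dots,x_{k+L-1}$ is stalled, Lemmas 3.3(a) and 3.6(a) give
$$e_{k+L-1}^{2p-1}\le Cr_{k+L-1}\le Cr_k^{3p}\le Ce_k^{3p}.$$
Hence
$$e_{k+L-1}\le Ce_k^{3/2}.\tag{3.19}$$
Every block of $L$ iterations therefore contains a long step or satisfies (3.19). So $V_{k+L}\le\theta V_k$, which proves (a).

For (b), it suffices by (3.14) to find $i\in[k,k+N)$ with $e_i\le Ce_k^{3/2}$. Divide this window into $\kappa+1$ blocks of length $L$. If one block has no stalled iterate, (3.19) finishes the proof. Otherwise let $i_0<\dots<i_\kappa$ be the first $\kappa+1$ stalled indices in the window, and put $u_a=x^\infty-x_{i_a}$. By Lemma 3.4 and (3.14),
$$v_{i_a}^Tu_a=\ell_{i_a}+o(\|u_a\|^{3/2})\ge c\|u_a\|.\tag{3.20}$$

Let $a<b$ and $i=i_{b-1}$. Since $\nu\ge\kappa$, we have $i_a\in I_i$, and $w_{i_ai}\le Ce_k$ by (3.14). Lemma 3.7 gives
$$|h_{i_a}(x_{i+1})|\le Ce_k^{3/2},\qquad r_{i+1}\le Ce_k^{3/2}.$$
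No index strictly between $i$ and $i_b$ is stalled. So Lemma 3.6(a) gives $\|x_{i_b}-x_{i+1}\|\le Cr_{i+1}$. Lemma 3.4 also gives $|h_{i_a}(x^\infty)|\le Ce_k^{3/2}$. Therefore
$$|v_{i_a}^Tu_b|=|h_{i_a}(x^\infty)-h_{i_a}(x_{i_b})|\le Ce_k^{3/2}\qquad(a<b).\tag{3.21}$$

Consider the matrix $T$ of order $\kappa+1$ with entries $T_{ab}=v_{i_a}^Tu_b/\|u_b\|$. Its entries have modulus at most one, and its diagonal entries are at least $c$ by (3.20).

By (3.10), $\|J(x^*)v_{i_a}\|=o(1)$. Each $v_{i_a}$ thus lies within $o(1)$ of the $\kappa$-dimensional space $\mathcal N$, and so $\det T=o(1)$. On the other hand,
$$|\det T|\ge c^{\kappa+1}-(\kappa+1)!\,\max_{a<b}|T_{ab}| .$$
Some entry above the diagonal is therefore bounded away from zero by a fixed constant. For that entry, (3.21) gives $e_{i_b}\le\|u_b\|\le Ce_k^{3/2}$. □

Thus, for $\nu\ge\kappa$, the error falls below $\varepsilon$ in $O(\kappa\log p\cdot\log\log(1/\varepsilon))$ iterations as $\varepsilon\to0$. The choice $\nu=n$ needs no information about the solution. At corank one, $\nu=1$ suffices, so superlinear convergence is obtained by changing only the step size along $\hat d_k$ and its acceptance test.

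The long steps cost nothing under the local error bound.

**Corollary 3.12.** *Suppose, in place of Assumption 3.1, that $F$ is $C^3$ and satisfies (1.3) near $x^*$, where $\kappa=0$ is now allowed. If the iterates of LSLM converge to $x^*$, they eventually follow AMLM and converge with order at least $1+2\delta$.*

*Proof.* In the notation of Lemma 3.2, $G'(0)=0$ gives $\|G(\xi)\|=o(t)$, while (1.3) gives $\|G(\xi)\|\ge ct$. So $\mathcal M=X^*$ near $x^*$, and (3.1) holds trivially with $p=2$. A stalled point would have $f=o(e^{3/2})$ by (3.9), contradicting (1.3). If $\kappa=0$, then $d^S=0$, and (3.7) excludes stalling directly. The order is now that of [8, Theorem 3.6]. □

## 4. Examples

**Proposition 4.1.** *Assumption 3.1 holds in each of the following cases.*

(a) *$F$ is $C^3$ and $\|F(x)\|\ge c\operatorname{dist}(x,X^*)^2$ near $x^*$, and $J$ has constant rank on $X^*$ near $x^*$. Here $p=2$.*

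(b) *$F$ is analytic, $x^*$ is isolated in $X^*$, and $\kappa=1$.*

*Proof.* (a) For $\zeta\in Z$, the kernel of $J(\gamma(\zeta))$ is contained in the kernel of $P_*J(\gamma(\zeta))$, which is the range of $\gamma'(\zeta)$. Both spaces have dimension $\kappa$, so $G'(\zeta)=0$. Hence $\|G(\xi)\|\le Ct^2$, which is the upper bound in (3.1). The lower bound is assumed.

(b) The map $G$ is a nonzero analytic function of one variable with $G(0)=G'(0)=0$. Take $p$ to be its order of vanishing. □

The rank condition in (a) is automatic at an isolated solution. No 2-regularity is needed: $F(x)=(x_1^2+x_2^2,0)$ is covered, although its Jacobian is singular everywhere.

The Schnabel-Frank test problems [17] used in [8] have a prescribed solution $x^*$ of corank one or two. Since
$$G(\xi)=\tfrac12(I-P_*)F''(x^*)[\xi,\xi]+O(\|\xi\|^3),$$
that solution has constant order two whenever this quadratic map has no nonzero root in $\mathcal N$. In that case Theorem 3.11(b) applies with $\nu=2$.

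The proofs of Theorems 3.9–3.11 and Proposition 4.1(a) never use that the system is square. They therefore apply to $F(U)=UU^T-A$, where $A$ is positive semidefinite and $U$ has more columns than the rank of $A$. The quadratic error bound for this map is the fourth-order growth established in [4]. The rank of $J$ is constant on $X^*$, because $X^*$ is a single orbit of the orthogonal group. Theorem 3.11(b) thus gives superlinear convergence at these nonisolated solutions, where [4] and [6] give nearly linear and linear rates with cheaper iterations.

Our results do not cover mixed orders, such as $F(x)=(x_1^2,x_2^3)$. The window $N$ has not been optimized, and we report no numerical experiments. The estimate $\omega_k$ may identify $p$ only very close to $x^*$. If $p$ is known, one can set $\omega_k=p$ with no change in the proofs.
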